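# The Cost of Saving Slack Variables in the EM Method for Sparse Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chae and Walker solve a sparse linear system of order $m$ by embedding it in a nonnegative system, with up to $m$ slack variables, and running the EM algorithm. We determine the cost of using only $J\le m$ slack variables, over all embeddings whose Schur complement is the original matrix up to diagonal scaling. For a random sign pattern with $N$ expected nonzeros, where $1000m\le N\le m^{2-\gamma}$ and $\gamma>0$ is fixed, the sparsest embedding has order $\min\{m^2,Nm/J\}$ nonzeros with high probability. If also $N/m\to\infty$ and the entries are generic, an embedding with $(1+o(1))N$ nonzeros needs $(1-o(1))m$ slack variables, so the Chae–Walker embedding is asymptotically minimal. For some well-conditioned matrices, every embedding also slows the asymptotic convergence of EM by a factor of order at least $(m/J)^2$. One explicit construction attains all of these orders.

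## 1. Introduction

Consider the linear system
$$Ax=b, \tag{1}$$
where $A$ is a sparse $m\times m$ matrix with $\mathcal N_A$ nonzero entries. A nonsingular system $Py=c$ with a nonnegative matrix and a positive solution can be solved by the EM iteration
$$y_{n+1,j}=\frac{y_{n,j}}{p_{\cdot j}}\sum_i p_{ij}\frac{c_i}{(Py_n)_i},\qquad p_{\cdot j}=\sum_i p_{ij}; \tag{2}$$
see Vardi and Lee [16] and Walker [17]. One step costs order $\mathcal N_P$ flops.

Chae and Walker [4] proved that (2) eventually converges at a geometric rate, and they removed both sign restrictions. Replacing $c$ by $c+tP\mathbf 1$ moves the solution by $t\mathbf 1$, which makes it positive for large $t$. Introducing a slack variable equal to $-x_j$, for each column of $A$ with a negative entry, makes the matrix nonnegative. This uses $J\le m$ slack variables and $\mathcal N_A+2J$ nonzeros [4, Theorem 2.4]. They name minimality of the enlarged system as a goal, but prove no lower bound.

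Their construction typically doubles the order, as does Gremban's removal of signs from symmetric diagonally dominant systems [8]. Doubling is not necessary. As with free variables in linear programming, a single slack variable suffices, but the resulting matrix is usually dense. Exchanging order for sparsity is also the principle of matrix stretching [7]. We ask what can be achieved between these two extremes.

An *embedding of $A$ with $J$ slack variables* is a nonnegative matrix of order $m+J$ such that
$$P=\begin{pmatrix}P_{11}&P_{12}\\P_{21}&P_{22}\end{pmatrix},\qquad P_{11}-P_{12}P_{22}^{-1}P_{21}=D_1AD_2. \tag{3}$$
Here $P_{22}$ is nonsingular of order $J$, and $D_1,D_2$ are nonsingular diagonal matrices with arbitrary signs. For nonsingular $A$, this says that $P$ is nonsingular and that, for every $b$, the solution of $Py=(D_1b,0)$ begins with $D_2^{-1}A^{-1}b$. The construction of [4] has $D_1=D_2=I$. We allow $P$ to depend on $A$ in any way.

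The matrix $P_{11}-D_1AD_2$ has rank at most $J$, so the problem concerns sparse matrices of low rank, as does matrix rigidity [15]. The closest results known to us are those of Golovnev, Regev and Weinstein [6] and Alon et al. [1], who counted the zero patterns of such matrices in their work on the minrank of random graphs. Their counts can lose an unbounded factor here; see Section 3.2. We know of no earlier lower bound for (3).

In this paper we show that, for random sign patterns with between $1000$ and $m^{1-\gamma}$ expected nonzeros per row, the smallest possible $\mathcal N_P$ has order
$$\min\{m^2,\ \mathcal N_A\,m/J\}$$
with high probability, for all $1\le J\le m$ at once. If the entries are generic and the number of nonzeros per row grows, saving any fixed fraction of the slack variables costs a proportional fraction of extra nonzeros. Finally, we give well-conditioned matrices for which the asymptotic work per digit of (2), minimized over embeddings and shifts, has order $\mathcal N_A(m/J)^3$ for $\mathcal N_A/m\le J\le m$.

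Section 2 contains the construction and the lower bounds. Section 3 compares them with earlier results, and Section 4 discusses their limits.

### Notation

We write $[m]=\{1,\dots,m\}$. For a matrix $X$, the set of nonzero positions is $\operatorname{supp}X$ and its size is $\mathcal N_X$. The submatrix on rows $R$ and columns $C$ is $X[R,C]$, and the $j$th column is $X^{(j)}$.

Let $\tau(X)$ be the transcendence degree over $\mathbb Q$ of the entries of $X$, and let $\operatorname{df}(X)=\mathcal N_X-\tau(X)$. We call $X$ *generic* if $\operatorname{df}(X)=0$. This holds almost surely when the nonzero entries are drawn independently from densities.

Finally, $\alpha=\max\{\|A\|_1,\|A\|_\infty\}$, $\kappa=\alpha\|A^{-1}\|_2$ and $x^*=A^{-1}b$. Logarithms are natural, and $c_\gamma,c'_\gamma,c''_\gamma$ are positive constants depending only on $\gamma$.

## 2. Embeddings with a given number of slack variables

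### 2.1. A construction by grouping

We first fix a measure of speed. Let $y^*>0$ solve the shifted system $Py=c$, where $P\ge0$ is nonsingular, and put
$$B=\operatorname{diag}(c_i)^{-1/2}\,P\,\operatorname{diag}(y_j^*/p_{\cdot j})^{1/2},\qquad \lambda=\|B^{-1}\|_2^{-2}. \tag{4}$$
The Jacobian of (2) at $y^*$ is
$$I-\operatorname{diag}(y_j^*/p_{\cdot j})\,P^T\operatorname{diag}(c_i)^{-1}P.$$
The subtracted matrix is nonnegative, fixes $y^*$ and is similar to $B^TB$. Hence $\|B\|_2=1$, and the Jacobian has spectral radius $1-\lambda$. This is the usual EM rate [5]. It equals the supremum of $\limsup_n\|y_n-y^*\|_2^{1/n}$ over trajectories converging to $y^*$ [12, Section 10.1]. We call $\lambda$ the *gap*, and measure the asymptotic work per digit by $\mathcal N_P/\lambda$.

Two unknowns can share a slack variable. For example, the equations $-2x_1+x_2=b_1$ and $-x_1-3x_2=b_2$ are equivalent to
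$$3x_2+2z=b_1,\qquad 2x_1+3z=b_2,\qquad x_1+x_2+z=0 .$$
The price of removing a negative coefficient is a contribution to every other unknown in the group. The next theorem accounts for this in general.

**Theorem 2.1.** *Let $A\ne0$, $1\le J\le m$ and $k=\lceil m/J\rceil$. There is an embedding with $J$ slack variables and $D_1=D_2=I$ such that*
$$\mathcal N_P\le\min\{4m^2,\ \mathcal N_A+2(m/J-1)\mathcal N_A+m+J\}.$$
*If $A$ is nonsingular, then $\lambda\ge 1/(288k^2\kappa^2)$ for every shift $t>3\|x^*\|_\infty$.*

*Proof.* Partition the columns into $J$ nonempty groups of size at most $k$. If $J>m/2$, do this by pairing the $2(m-J)$ sparsest columns and leaving the others single. Let $G$ be the $J\times m$ incidence matrix of the groups. Define the $m\times J$ matrix $W$ by $w_{ig}=\max_{j\in g}\max\{-a_{ij},0\}$, and put
$$P=\begin{pmatrix}A+WG&kW\\k\alpha G&k^2\alpha I\end{pmatrix}.$$
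Then $P\ge0$ and its Schur complement is $A$.

If $w_{ig}>0$, row $i$ of $A$ has a nonzero in group $g$. Row $i$ of $P$ then has at most $|g|-1$ nonzeros in that group and one in its slack column. If $w_{ig}=0$, nothing changes. The first $m$ rows therefore gain at most $(k-1)\mathcal N_A$ nonzeros when $J\le m/2$, and at most $2(m-J)\mathcal N_A/m$ otherwise. In each case the gain is at most $2(m/J-1)\mathcal N_A$. The last $J$ rows have $m+J$ nonzeros.

For the gap, let $\Delta=\operatorname{diag}(I_m,kI_J)$. We have $\|W\|_\infty\le\alpha$ and $\|W\|_1\le k\alpha$, so the $i$th row sum and the $i$th column sum of $P$ are at most $3k\alpha\Delta_{ii}$. The entries of $y^*=(x^*,-Gx^*/k)+t\mathbf 1$ lie in $[2t/3,4t/3]$. Thus
$$\|B^{-1}\|_2^2\le18k^2\alpha^2\,\|\Delta^{1/2}P^{-1}\Delta^{1/2}\|_2^2 .$$
Moreover,
$$\Delta^{-1/2}P\Delta^{-1/2}=\begin{pmatrix}I&W/(\alpha\sqrt k)\\0&I\end{pmatrix}\begin{pmatrix}A&0\\0&k\alpha I\end{pmatrix}\begin{pmatrix}I&0\\G/\sqrt k&I\end{pmatrix}.$$
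The off-diagonal blocks have spectral norm at most 1, so each outer factor has an inverse of norm at most 2. The inverse of the middle factor has norm $\|A^{-1}\|_2$, because $\|A\|_2\le\alpha$. Hence $\|B^{-1}\|_2^2\le288k^2\kappa^2$. ∎

### 2.2. Supports of sparse matrices of low rank

A general embedding may exploit cancellations that grouping does not. We need two lemmas to control these. The first is the Bézout argument for counting zero patterns [9] (see also [13]), stopped after $\operatorname{df}(X)$ steps.

**Lemma 2.2.** *Let $m\ge5$ and $h\ge0$ be integers. Fix the dimensions and support of a real matrix $X$. Fix also a list of at most $(m+1)^2$ of its submatrices, each with at most $m+1$ rows. As $X$ varies subject to $\operatorname{df}(X)\le h$, the list of their ranks takes at most $m^{5h}$ values.*

*Proof.* Regard the nonzero entries as a point $\xi\in\mathbb R^n$. A real matrix has rank at least $r$ exactly when the sum of squares of its $r\times r$ minors is nonzero. So the ranks are determined by which members of a fixed list of integer polynomials vanish at $\xi$. The degrees of these polynomials sum to at most $Q=2(m+1)^4$.

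Start with $Z_0=\mathbb C^n$. If a listed polynomial $\phi$ vanishes at $\xi$ but not identically on $Z_l$, let $Z_{l+1}$ be an irreducible component of $Z_l\cap\{\phi=0\}$ containing $\xi$. Each $Z_l$ is defined over the algebraic numbers and has dimension $n-l$, so $\tau(X)\le n-l$. The process therefore stops within $h$ steps, and its last variety determines which polynomials vanish at $\xi$.

By Bézout's inequality [9], the degrees of the components of $Z_l\cap\{\phi=0\}$ sum to at most $\deg Z_l\cdot\deg\phi$. By induction, the degrees of all possible $Z_l$ sum to at most $Q^l$. There are thus at most $\sum_{l\le h}Q^l\le(1+Q)^h\le m^{5h}$ possible last varieties. ∎

The second lemma is a sampling argument of the kind used for matroids in [11].

**Lemma 2.3.** *Let $L\in\mathbb R^{m\times m}$ have rank at most $J$, where $J\ge1$, and at most $w$ nonzeros in each column. There is a set $S$ of at most $2J$ columns, spanning the column space, such that*
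$$\Omega=\big\{(i,j):L^{(j)}\notin\operatorname{span}\{L^{(s)}:s\in S,\ L_{is}=0\}\big\}$$
*contains $\operatorname{supp}L$ and has at most $2mw$ elements.*

*Proof.* Begin with a column basis, and let $n_i$ be the number of its nonzeros in row $i$. Then $\sum_in_i\le Jw$. Add $J$ independent uniformly chosen columns, one at a time.

After $l$ additions, let $V_{i,l}$ be the span of the selected columns that vanish in row $i$. Let $f_{i,l}$ count the columns that vanish in row $i$ and lie outside $V_{i,l}$. The next addition increases $\dim V_{i,l}$ with conditional probability $f_{i,l}/m$, and this dimension can increase at most $n_i$ times. Since $f_{i,l}$ is nonincreasing in $l$, we obtain $J\,\mathbb Ef_{i,J}/m\le n_i$.

Some outcome therefore has $\sum_if_{i,J}\le mw$. The set $\Omega$ consists of these positions and $\operatorname{supp}L$. ∎

Theorem 2.4 covers most of the support of a sparse matrix of low rank by a member of a small family. Such families are called containers [2, 14]. The important feature is that $\log m$ is multiplied by $\rho J^2$ rather than $\rho Jm$.

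**Theorem 2.4.** *Let $m\ge5$, $1\le J\le m$ and $0<\rho\le1$. There is a family $\mathcal F$ of subsets of $[m]^2$, each of size at most $2\rho m^2$, with*
$$\log|\mathcal F|\le2m+4\rho Jm\log(e/\rho)+10\rho J^2\log m \tag{5}$$
*and the following property. If $L\in\mathbb R^{m\times m}$ has rank at most $J$ and $\mathcal N_L\le\rho m^2/200$, then there are $R,C\subset[m]$ and $\Gamma\in\mathcal F$ such that*
$$|R|\ge0.8m,\qquad |C|\ge0.9m,\qquad \operatorname{supp}L\cap(R\times C)\subset\Gamma .$$

*Proof.* Let $C$ consist of the columns with at most $\rho m/20$ nonzeros, so that $|C|\ge0.9m$. Replace the other columns of $L$ by zero, and take $S$ and $\Omega$ from Lemma 2.3. With $S_i=\{s\in S:L_{is}\ne0\}$, we have
$$|\Omega|\le\rho m^2/10,\qquad \sum_i|S_i|\le\rho Jm/10. \tag{6}$$

Let $\mathcal R$ be the row space of $L$. Restriction to the coordinates in $S$ is injective on $\mathcal R$. Put
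$$U_i=\{u\in\mathcal R:\ u\text{ vanishes on }S\setminus S_i\}.$$
This space contains row $i$ of $L$, and its members vanish at every $j$ with $(i,j)\notin\Omega$. Choose independent standard Gaussian vectors $u_i\in U_i$. Almost surely, for every $i$:

(a) the support of $u_i$ contains that of row $i$ of $L$;

(b) if $u_i$ lies in the span of some of the $u_l$ with $l\ne i$, then all of $U_i$ lies in that span.

Fix such a choice. Let $R$ consist of the $i$ with $\mathcal N_{u_i}\le\rho m$ and $|S_i|\le\rho J$. By (6), $|R|\ge0.8m$. For $i\notin R$, reset $S_i=\emptyset$, $U_i=\{0\}$ and $u_i=0$. This preserves (b). Let $M$ be the matrix with rows $u_i$, and let $\mathcal W\subset\mathcal R$ be its row space.

Apply Lemma 2.3 to $M^T$ with $w=\rho m$. It gives a set $T$ of at most $2J$ rows spanning $\mathcal W$. Put
$$T_j=\{l\in T:M_{lj}\ne0\},\qquad \mathcal W_j=\operatorname{span}\{u_l:l\in T\setminus T_j\},\qquad \Gamma=\{(i,j):u_i\notin\mathcal W_j\}.$$
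Then $|\Gamma|\le2\rho m^2$ and $\Gamma\supset\operatorname{supp}M$, which gives the required inclusion by (a). Let $\mathcal F$ consist of all sets $\Gamma$ that arise in this way.

We now count them. There are at most $4^m$ choices of $S$ and $T$. The supports of $M[[m],S]$ and $M[T,[m]]$ each occupy at most $2\rho Jm$ out of at most $2Jm$ positions. Together they have at most $(e/\rho)^{4\rho Jm}$ possibilities. Fix these data. They determine all $S_i$ and $T_j$, and the support of $K=M[T,S]$. Note that $\mathcal N_K\le2\rho J^2$.

If $i\in T$, then $(i,j)\in\Gamma$ exactly when $i\in T_j$. If $i\notin T$, then (b) and $u_i\in U_i\cap\mathcal W$ show that $(i,j)\notin\Gamma$ exactly when $\dim(U_i\cap\mathcal W)=\dim(U_i\cap\mathcal W_j)$. Since restriction to $S$ is injective, this equation reads
$$\operatorname{rank}K-\operatorname{rank}K[T,S\setminus S_i]=\operatorname{rank}K[T\setminus T_j,S]-\operatorname{rank}K[T\setminus T_j,S\setminus S_i].$$
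So $\Gamma$ is determined by the ranks of at most $(m+1)^2$ fixed submatrices of $K$. Lemma 2.2 with $h=\mathcal N_K$ leaves at most $m^{10\rho J^2}$ possibilities, and (5) follows. ∎

### 2.3. Lower bounds on the number of nonzeros

Fix $0<\gamma<1$, let $1000\le d\le m^{1-\gamma}$, and put $q=d/m$. Let $\Sigma$ be an $m\times m$ matrix with independent entries, equal to $1$ or $-1$ with probability $q/2$ each and to $0$ otherwise. We say that $A$ *has pattern* $\Sigma$ if $\operatorname{sign}a_{ij}=\Sigma_{ij}$ for $i\ne j$. The magnitudes and the diagonal are arbitrary. "With high probability" refers to $m\to\infty$.

Chernoff's bounds give two facts. First, $|\mathcal N_\Sigma-dm|\le2m\sqrt d$, except with probability at most $2e^{-4m/3}$. Secondly, for fixed $R,C\subset[m]$ and fixed signs of $D_1,D_2$, the matrix $D_1\Sigma D_2$ has at least $q|R||C|/2-2m\sqrt d$ negative entries in $R\times C$, except with probability at most $e^{-4m}$. There are $16^m$ such choices.

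Hence, with high probability, every $A$ with pattern $\Sigma$ has at least $0.9dm$ off-diagonal nonzeros and satisfies $|\mathcal N_A-dm|\le3m\sqrt d\le0.1dm$. Also, for all $D_1,D_2,R,C$,
$$\#\{\text{negative off-diagonal entries of }D_1AD_2\text{ in }R\times C\}\ge\tfrac12q|R||C|-3m\sqrt d. \tag{7}$$
We work on this event. For an embedding $P$, write
$$L=P_{12}P_{22}^{-1}P_{21}=P_{11}-D_1AD_2 .$$
This matrix has rank at most $J$, and it is positive at every position counted in (7).

**Theorem 2.5.** *Let $1000\le d\le m^{1-\gamma}$. With high probability, for every $A$ with pattern $\Sigma$ and every $1\le J\le m$, every embedding of $A$ with $J$ slack variables satisfies*
$$\mathcal N_P\ge c_\gamma\min\{m^2,\ \mathcal N_A\,m/J\}.$$

*Proof.* Take $\mathcal F$ from Theorem 2.4 with $\rho=(\gamma/400)\min\{1,d/J\}$, and put $\ell=\log(e/\rho)$. Since $\ell\ge1+\max\{0,\log(J/d)\}$,
$$\gamma\log m\le\log(m/J)+\log(J/d)\le(m/J)\,\ell .$$
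Together with $\rho J\le\gamma d/400$ and (5), this gives $\log|\mathcal F|\le0.04\,dm\ell$.

Fix $\Gamma\in\mathcal F$ and the signs of $D_1,D_2$. The number of negative entries of $D_1\Sigma D_2$ in $\Gamma$ is binomial with mean at most $\rho dm$. It reaches $dm/4$ with probability at most
$$(4e\rho)^{dm/4}\le e^{-dm\ell/8},$$
because $\rho\le1/(16e^3)$. A union bound over $J$, $\Gamma$ and the $4^m$ sign choices shows that, with high probability, this never happens.

Suppose that $\mathcal N_L\le\rho m^2/200$. By Theorem 2.4 and (7), some $\Gamma$ would then contain at least $0.36dm-3m\sqrt d>dm/4$ negative entries. Therefore
$$\mathcal N_P+\mathcal N_A\ge\mathcal N_L>\frac{\gamma}{80000}\min\{m^2,\ dm^2/J\}. \tag{8}$$

It remains to remove $\mathcal N_A$ from the left side. Let $n=\lfloor\gamma dm/10\rfloor$. If $\mathcal N_P\le n$, there are at most $m(4m^2+1)^n\le m^{3n+1}$ choices of $J$ and $\operatorname{supp}P$. Consider the submatrix of $P$ formed by row $i$, column $j$ and all slack rows and columns. It has rank $J+1$ exactly when $a_{ij}\ne0$. By Lemma 2.2, such matrices $P$ produce at most $m^{8n+1}$ supports of $A$.

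A fixed set of at least $0.9dm$ positions lies in $\operatorname{supp}\Sigma$ with probability at most $m^{-0.9\gamma dm}$. So, with high probability, every embedding has $\mathcal N_P>\gamma dm/10\ge\gamma\mathcal N_A/11$. The left side of (8) is then at most $12\mathcal N_P/\gamma$, and the theorem follows. ∎

Theorem 2.5 leaves open whether, say, half of the slack variables can be saved at negligible cost. The next theorem excludes this for generic entries. It combines counting with transcendence degree, a standard tool in algebraic complexity [3].

**Theorem 2.6.** *Let $d\to\infty$ and $d\le m^{1-\gamma}$. With high probability, for every generic $A$ with pattern $\Sigma$ and every $1\le J\le m$, every embedding of $A$ with $J$ slack variables satisfies*
$$\mathcal N_P-\mathcal N_A\ge c'_\gamma\min\{m^2,\ (m/J-1)\mathcal N_A\}-o(\mathcal N_A).$$
*The error term is uniform in $A$, $J$ and $P$.*

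*Proof.* Put $f=\mathcal N_P-\mathcal N_A$ and $\eta=1-J/m$. We shall prove
$$f\ge\gamma^2\eta\,dm/220-o(dm). \tag{9}$$
This suffices. Indeed, $\mathcal N_A=o(m^2)$, so Theorem 2.5 gives the assertion when $m/J\ge2/c_\gamma$. Otherwise $\eta\ge(c_\gamma/2)(m/J-1)$, and (9) gives it.

We may assume that $f\le\mathcal N_A$. After rescaling rows and columns of $P$, we may also assume that $D_1,D_2$ have diagonal entries $\pm1$. Let $X$ be $P$ with $P_{11}$ replaced by zero. Let $n_1$ and $n_0$ count the nonzeros of $P_{11}$ inside and outside $\operatorname{supp}A$, respectively. The nonzeros of $A$ lie in the field generated by $L$ and the $n_1$ entries, and $L$ is a rational function of $X$. Hence $\mathcal N_A\le n_1+\tau(L)$ and $\tau(L)\le\tau(X)\le\mathcal N_X$, which give
$$f\ge n_0+\mathcal N_X-\tau(L)\ge n_0+\operatorname{df}(X)\ge0. \tag{10}$$
In particular, $\mathcal N_L\le\mathcal N_A+n_0\le3dm$. All but at most $n_0+m$ positions of $\operatorname{supp}L$ belong to $\operatorname{supp}\Sigma$.

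We use the following observation twice. Let $\mathcal G$ be a nonrandom family of at most $e^{4dm}q^{-s}$ subsets of $[m]^2$, each of size at most $3dm$. The probability that some member meets $\operatorname{supp}\Sigma$ in at least $u$ positions is at most $|\mathcal G|\,2^{3dm}q^u$. So, except with probability $e^{-dm}$, every member meets $\operatorname{supp}\Sigma$ in at most
$$s+8dm/\log(1/q)=s+o(dm) \tag{11}$$
positions. We apply this to polynomially many families, so it holds for all of them with high probability. To bound their sizes we use $m\le q^{-1/\gamma}$ and $\binom{n'}{n}\le q^{-n}e^{qn'}$.

*Step 1: $L$ is nearly generic.* Fix $J$, $f$ and $n=\mathcal N_X$. The support of $L$ is determined by the ranks of $m^2$ submatrices of $X$ of order $J+1$. By (10) and Lemma 2.2, it has at most
$$\binom{3m^2}{n}m^{5f}\le e^{3dm}q^{-n-5f/\gamma}$$
possibilities. Now (11) gives $\mathcal N_L\le n_0+\mathcal N_X+5f/\gamma+o(dm)$. Using (10) again,
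$$h:=\operatorname{df}(L)\le6f/\gamma+o(dm). \tag{12}$$

*Step 2: the dependent rows.* Let $L_0$ be a submatrix consisting of a row basis of $L$, and let $R$ index the other rows. Then $|R|=\dim\ker L\ge\eta m$. For $F\subset[m]$, let $r(F)$ be the dimension of the projection of $\ker L$ onto the coordinates in $F$. Thus
$$r(F)=|F|-\operatorname{rank}L_0+\operatorname{rank}L_0[R^c,F^c]. \tag{13}$$

For $i\in R$, let $E_i$ be the support of row $i$, and put $r_i=r(E_i)$. This row is orthogonal to $\ker L=\ker L_0$. Its nonzero entries therefore satisfy $r_i$ independent linear equations over the field generated by $L_0$. It follows that
$$\operatorname{df}(L_0)+\sum_{i\in R}r_i\le h. \tag{14}$$

Choose $Y\subset[m]$ to maximize $|Y|-r(Y)\log m$. Comparing it with $\emptyset$ and with $Y\cup F$, and using the subadditivity of $r$, we get
$$r(Y)\le m/\log m,\qquad |F\setminus Y|\le r(F)\log m\quad\text{for all }F. \tag{15}$$

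*Step 3: the set $\Pi=\operatorname{supp}L\cap(R\times Y^c)$ is small.* Fix $h$ and $s=\mathcal N_L-|\Pi|$. There are at most $4^m\binom{m^2}{s}$ choices of $R$, $Y$ and $\operatorname{supp}L\setminus\Pi$. These determine the support of $L_0$. We recover $\Pi$ by three further choices.

1. For each $i\in R$, specify $I_i\subset E_i$ with $|I_i|=r(I_i)=r_i$. By (14), there are at most $(m^2+1)^h\le m^{3h}$ possibilities in total.
2. Specify the sets $F_i=\{j:r(I_i\cup\{j\})=r_i\}$. By (13), (14) and Lemma 2.2, there are at most $m^{5h}$ possibilities.
3. Specify $\Pi$ inside $\{(i,j):i\in R,\ j\in F_i\setminus Y\}$, which contains it because $E_i\subset F_i$. Since $r(F_i)=r_i$, this set has at most $h\log m$ elements by (14) and (15). There are at most $m^h$ possibilities.

Altogether $\operatorname{supp}L$ has at most $e^{4dm}q^{-s-9h/\gamma}$ possibilities. By (10)–(12),
$$|\Pi|\le n_0+9h/\gamma+o(dm)\le55f/\gamma^2+o(dm). \tag{16}$$

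*Step 4: conclusion.* If $|Y|\le m/2$, then (7) gives $|\Pi|\ge\eta dm/4-o(dm)$, and (9) follows from (16).

If $|Y|>m/2$, the matrix $L[[m],Y^c]$ has rank less than $m/2$. By (15), its nullity is at least $\eta m-m/\log m$. Delete from it the rows and columns of a largest nonsingular submatrix. The remaining block has at least $m/2$ rows and at least $\eta m-m/\log m$ columns. Its entries are rational functions of entries outside the block, so at most $h$ of them are nonzero. By (7), $h\ge\eta dm/4-o(dm)$, and (9) follows from (12). ∎

Under the assumptions of Theorem 2.6, we have $m+J=o(\mathcal N_A)$. Theorems 2.1 and 2.6 therefore determine the smallest number of *additional* nonzeros, up to constant factors and an error $o(\mathcal N_A)$. Note also that (10) uses neither randomness nor $J\le m$. Every embedding of a generic matrix has $\mathcal N_P\ge\mathcal N_A$.

### 2.4. Lower bound on the number of iterations

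Saving slack variables can also make (2) slower. Theorem 2.7 shows that the factor $k^2$ in Theorem 2.1 cannot be avoided by another embedding, scaling or shift.

**Theorem 2.7.** *Let $A$ be nonsingular, and suppose that it has a block diagonal submatrix with $n$ blocks of order 2. Assume that the four entries of each block have a negative product, and that each of them satisfies $|a_{ij}(A^{-1})_{ji}|\ge\beta>0$. Then, for every embedding with $1\le J<n$ slack variables and every $y^*>0$,*
$$\lambda\le\frac{J^2}{\beta^2(n-J)^2},\qquad \mathcal N_P\ge\frac{n^2}{4J}-n .$$

*Proof.* The matrix $B$ in (4) is itself an embedding of $A$. Let $A'$ be its Schur complement. Then $(A')^{-1}$ is a block of $B^{-1}$, so its entries have modulus at most $\lambda^{-1/2}$. The products $a_{ij}(A^{-1})_{ji}$ are invariant under diagonal scaling. Thus $|a'_{ij}|\ge\beta\sqrt\lambda$ on the blocks.

Scaling multiplies the product of the four entries of a block by a square. Each block therefore contains a negative entry of $A'$. Select one from each. Their rows and columns define a submatrix $-\Lambda$ of $A'$, where $\Lambda$ is diagonal and $\Lambda_{ii}\ge\beta\sqrt\lambda$. Let $X$ be the corresponding submatrix of $B$. Then
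$$X\ge0,\qquad \|X\|_2\le1,\qquad \operatorname{rank}(X+\Lambda)\le J .$$

The matrix $\Lambda^{-1}X$ has at least $n-J$ eigenvalues equal to $-1$, and its trace is nonnegative. One of its other $J$ eigenvalues must have modulus at least $(n-J)/J$. Hence
$$\frac{n-J}{J}\le\|\Lambda^{-1}X\|_2\le\frac1{\beta\sqrt\lambda},$$
which is the first assertion.

An $n\times n$ matrix of rank at most $J$ with no zero on its diagonal has at least $n^2/(4J)$ nonzeros [6, Lemma 3]. Applying this to $X+\Lambda$ gives the second assertion. ∎

### 2.5. Illustrations

Let $A$ be tridiagonal, with $3$ on the diagonal, $1$ above it and $-1$ below it. Since $A-3I$ is skew-symmetric, $\kappa\le5/3$. The index pairs $\{1,2\},\{4,5\},\dots$ give $\lfloor m/3\rfloor$ blocks with negative product.

The leading principal minors satisfy $\theta_0=1$, $\theta_1=3$ and $\theta_i=3\theta_{i-1}+\theta_{i-2}$, so $3\le\theta_i/\theta_{i-1}\le10/3$. The cofactors of the entries in the block $\{i,i+1\}$ have modulus at least $\theta_{i-1}\theta_{m-i-1}$, while
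$$\det A=\theta_i\theta_{m-i}+\theta_{i-1}\theta_{m-i-1}\le13\,\theta_{i-1}\theta_{m-i-1}.$$
So Theorem 2.7 applies with $\beta=1/13$. Combine it with Theorem 2.1 and the trivial bounds $\mathcal N_P\ge m$ and $\lambda\le1$. The smallest value of $\mathcal N_P/\lambda$ then has order $m(m/J)^3$ for all $1\le J\le m$.

Both losses also occur together at the higher densities of Section 2.3.

**Theorem 2.8.** *Fix $0<\gamma<1$. Let $m$ be a sufficiently large multiple of 4, and let $1000\le d\le(m/2)^{1-\gamma}$. There is a matrix $A$ of order $m$, with $\kappa\le2$ and $dm/3\le\mathcal N_A\le dm$, such that*
$$\mathcal N_P\ge c''_\gamma\min\{m^2,\ \mathcal N_A\,m/J\},\qquad \frac1\lambda\ge\Big(\frac m{16J}\Big)^2$$
*for every $1\le J\le m$, every embedding with $J$ slack variables and every $y^*>0$.*

*Proof.* Let $A=\operatorname{diag}(A_1,A_2)$, where $A_1$ is the direct sum of $m/4$ copies of $\left(\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right)$. Let $A_2$ be a generic matrix of order $m/2$ whose pattern satisfies Theorem 2.5 and the counts preceding it. Choose its magnitudes so that $A_2-\frac32I$ has both $\|\cdot\|_1$ and $\|\cdot\|_\infty$ at most $1/2$. Then $\alpha=2$ and $\|A^{-1}\|_2\le1$.

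Deleting the rows and columns that belong to $A_1$ turns $P$ into an embedding of $A_2$. The first inequality follows from Theorem 2.5 if $J\le m/2$, and from $\mathcal N_P\ge\mathcal N_{A_2}$ otherwise. The second follows from Theorem 2.7 with $n=m/4$ and $\beta=1/2$ if $J\le m/8$, and from $\lambda\le1$ otherwise. ∎

## 3. Comparison with other embeddings and bounds

Table 1 collects the results. In its first row, the slack equations of [4] are multiplied by $\alpha$, which gives the case $J=m$ of Theorem 2.1.

**Table 1.** Cost of embeddings. The upper bounds hold for all nonsingular $A$, with a large shift. The lower bounds hold simultaneously for the matrices of Theorem 2.8.

| Embedding | Slack variables | $\mathcal N_P$ | $1/\lambda$ |
|---|---|---|---|
| One slack per column [4] | $m$ | $\mathcal N_A+2m$ | $O(\kappa^2)$ |
| One common slack | $1$ | $O(m^2)$ | $O(m^2\kappa^2)$ |
| Grouping | $J$ | $O(\min\{m^2,\mathcal N_Am/J\})$ | $O((m/J)^2\kappa^2)$ |
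| Any embedding | $J$ | $\Omega(\min\{m^2,\mathcal N_Am/J\})$ | $\Omega((m/J)^2)$ |

### 3.1. The Chae–Walker embedding

When $d\to\infty$, the embedding of [4] has $(1+o(1))\mathcal N_A$ nonzeros. Under the assumptions of Theorem 2.6, every embedding this sparse has $J\ge(1-o(1))m$. Its doubling of the order is therefore necessary.

On the matrices of Theorem 2.8, its rescaled form also minimizes the work per digit up to a constant factor among embeddings with $J\le m$. Reducing the number of slack variables by a factor $k\le m/d$ multiplies the least possible work by order $k^3$.

### 3.2. Earlier bounds for sparse matrices of low rank

The bound on matrices with nonzero diagonal from [6], used in Theorem 2.7, gives at most order $m^2/J$. For $J\ge d$, it misses the factor $d$ in Theorem 2.5.

Building on [6], Alon et al. [1, Lemma 2.4] bound the number of zero patterns of matrices with rank $J$, density $\rho$ and sparse row and column bases by $\binom mJ^2m^{20\rho Jm}$. Our use of sparse spanning rows and columns follows their idea. Their count, used in place of (5), loses a factor of order $\log m/\log(e/\rho)$, which is unbounded when $J/d=m^{o(1)}$.

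An exact count of supports cannot avoid $\log m$ in general, since the matrices $(\xi_i-\zeta_j)$ of rank at most two already have at least $m!$ supports. Theorem 2.4 avoids it by enlarging each support until it depends algebraically on only a submatrix of order at most $2J$.

Hunter et al. [10] obtain large zero submatrices in nonnegative matrices of low rank whose average entry is small and whose nonzero entries are at least 1. In our problem $L$ may have both signs and arbitrary magnitudes.

## 4. Discussion

For typical sparse sign patterns, letting groups of unknowns share a slack variable gives the sparsest nonnegative embedding up to a constant factor. For the well-conditioned examples above, the same construction also gives the best order of asymptotic EM speed.

The bounds concern embeddings of the form (3). They do not cover methods that first eliminate unknowns or apply a nondiagonal preconditioner. The statements about speed concern the asymptotic rate of the plain iteration (2) on the enlarged system.

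Our constants are small and have not been optimized. We have not determined the leading constant in Theorem 2.5 or treated densities $\mathcal N_A=m^{2-o(1)}$. We also know no explicit sign pattern attaining that bound with $d\to\infty$.
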